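# The Limits of Self-calibrating Probability Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Venn probability machines are exactly calibrated whenever the examples are independent and identically distributed. We ask whether another exactly calibrated algorithm can get closer to the true conditional probabilities. The answer depends on which of two standard notions of calibration is used. For the original, finitary notion we prove a converse to the validity theorem: every calibrated algorithm is matched, up to a logarithmic factor and at every data distribution, by a Venn machine with fractional group membership. For the one-step notion adopted in later work, this converse fails as soon as there are $K\ge4$ labels. We construct an exactly calibrated machine with error of order $n^{-2/(K+1)}$ in problems where every Venn machine has error at least of order $n^{-1/(K-1)}$, and we show that the new rate is optimal up to one logarithm.

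## 1 Introduction

A forecaster has seen $n-1$ labelled objects and is shown a new one. He answers with a list of probability measures for its label. The list should be reliable whatever distribution generates the data, and all its elements should be close to the true conditional distribution of the label.

Vovk, Shafer and Nouretdinov [1] showed that both aims can be met. Their Venn probability machines (VPMs) are automatically calibrated, and the error of a suitable VPM tends to zero. This leaves open whether anything is lost by using only VPMs. There is reason to suspect a loss: VPMs use only the exchangeability of the examples, whereas the assumption actually made is randomness (independence and identical distribution).

Calibration has been formalized in two ways. *Finitary* calibration [1] requires the sequence of forecasts to withstand every order-invariant gambling strategy. The later literature [2–5] asks that each list contain a perfectly calibrated forecast; we call the betting form of this requirement *stepwise* calibration. VPMs have both properties.

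Theorem 1 below says that VPMs are universal among finitarily calibrated machines. Theorem 3 gives a stepwise calibrated machine that is polynomially better than every VPM. It audits a given model instead of re-estimating its probabilities. For $K\ge4$ labels and regular distributions, the best attainable errors are as follows.

| Requirement | Best error | Attained by |
|---|---|---|
| finitary calibration under randomness | $n^{-1/(K-1)}$ | soft VPM |
| stepwise calibration under exchangeability | $n^{-1/(K-1)}$ | soft VPM |
| stepwise calibration under randomness | $n^{-2/(K+1)}$, up to $\log n$ | auditing machine |

With ten labels, error $\varepsilon$ thus costs about $\varepsilon^{-5.5}$ examples instead of $\varepsilon^{-9}$. The lower bounds hold at each regular distribution, even for a machine designed for that distribution, so they measure the cost of validity alone.

The closest earlier results are a uniqueness theorem of Vovk and Petej [2] and the confidence intervals of Lee and Barber [6]; see §6. All proofs are in the appendices.

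## 2 Two notions of calibration

Let $\mathbf X$ be a measurable space, $\mathbf Y=\{1,\dots,K\}$ with $K\ge2$, $\mathbf Z=\mathbf X\times\mathbf Y$, and $d=K-1$. We write $\mathcal P(\mathbf Y)$ for the probability measures on $\mathbf Y$, $\delta_y$ for the point masses, and $\rho(p,q)=\frac12\|p-q\|_1$.

**Protocol.** For $n=1,2,\dots$:

1. The object $x_n\in\mathbf X$ is revealed.
2. Forecaster outputs a nonempty finite list $P_n\subseteq\mathcal P(\mathbf Y)$.
3. The label $y_n\in\mathbf Y$ is revealed.

A *machine* is a measurable strategy for Forecaster. It may use random numbers independent of the data, and its lists may grow with $n$. Unless stated otherwise, the examples $z_n=(x_n,y_n)$ are drawn independently from a probability measure $Q$.

A *bet* is a bounded measurable function $f(p,y)$ with $\sum_y p(y)f(p,y)=0$ for all $p$. A machine is *stepwise calibrated* if
$$
\mathbb E\min_{p\in P_n}f(p,y_n)\le0 \tag{1}
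$$
for all $n$, $Q$ and bets $f$. It is *stepwise calibrated under exchangeability* if (1) holds for every exchangeable law of $z_1,\dots,z_n$.

Condition (1) holds if some random element $p^*\in P_n$ is perfectly calibrated, meaning $\mathbb P(y_n=y\mid p^*)=p^*(y)$. Conversely, if the lists at step $n$ are subsets of a fixed finite set, as in §4, the minimax theorem turns (1) into such a $p^*$. The rule selecting $p^*$ may be randomized and may depend on $Q$; Forecaster never has to compute it.

A *game martingale* is a nonnegative measurable function $M$ of finite sequences $p_1,y_1,\dots,p_n,y_n$. It equals $1$ on the empty sequence and satisfies $M(\cdots)=\sum_y p(y)M(\cdots,p,y)$ for every $p$. Its value on lists is the minimum over all choices $p_i\in P_i$. It is a *calibration $N$-martingale* if its value at length $N$ does not depend on the order of the pairs $(p_i,y_i)$. A machine is *finitarily calibrated* if
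$$
\mathbb E\,M(P_1,y_1,\dots,P_N,y_N)\le1 \tag{2}
$$
for all $N$, $Q$ and calibration $N$-martingales $M$. Inequality (2) is equivalent to domination by a $Q^N$-martingale starting from $1$, the form used in [1].

**Remark** In [1], $M$ may also depend on the objects. This dependence has to be dropped for VPMs to be calibrated. Let $y=x$ be uniform on $\{1,2\}$, and take the VPM with a single group. Then $\prod_{i\le2}(1+\mathbf 1\{y_i=x_i\}-p_i(x_i))$ makes the left side of (2) equal to $5/4$. Dropping the objects only enlarges the class of calibrated machines, so our converse covers both readings.

Let $\eta(x)=Q(\cdot\mid x)$ and $\eta_n=\eta(x_n)$. We judge a machine $F$ by the quantity in Theorem 2 of [1]:
$$
r_n=\max_{p\in P_n}\rho(p,\eta_n),\qquad R_n(F,Q)=\mathbb E r_n,\qquad \bar R_N(F,Q)=\frac1N\sum_{n\le N}R_n(F,Q).
$$

Identify $p\in\mathcal P(\mathbf Y)$ with its first $d$ coordinates, so that $\|p-q\|_\infty\le\rho(p,q)\le d\|p-q\|_\infty$. The *cells of level $j$* are the $2^{jd}$ dyadic cubes of side $2^{-j}$ partitioning $[0,1]^d$. We say that $Q$ has *margin* $\tau>0$ if every $\eta(x)$ gives every label probability at least $\tau$. It is *regular* if, in addition, the law of $\eta(x)$ has on some cell a density bounded between two positive constants. An example is $\eta(x)=x$ with $x$ uniform on $\{p:\min_y p(y)\ge\tau\}$, where $\tau<1/K$.

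## 3 Universality of Venn probability machines

A *soft taxonomy* measurably assigns to each sequence $z_1,\dots,z_n$ a matrix $(w_{i\gamma})$. Row $i$ is a probability vector over a countable set of groups $\gamma$, and permuting the examples permutes the rows. The frequency of a nonempty group is
$$
p^\gamma=\frac{\sum_i w_{i\gamma}\delta_{y_i}}{\sum_i w_{i\gamma}}.
$$
The associated *soft VPM* outputs a list $(p_y)_{y\in\mathbf Y}$. To find $p_y$, it gives $x_n$ the label $y$, computes the matrix, draws a group from row $n$ using fresh random numbers, and reports the frequency of that group. Matrices of zeros and ones give the VPMs of [1].

**Proposition 1** *Every soft VPM is finitarily calibrated, and is stepwise calibrated under exchangeability.*

This is the validity theorem of [1, 2] with weights. Our first result is its converse.

**Theorem 1** *For every finitarily calibrated machine $F$ there is a soft VPM $V$ such that, for all $Q$ and all $N\ge2$, the list $(p_y)$ output by $V$ at step $N$ satisfies*
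$$
\mathbb E\sum_y\eta_N(y)\,\rho(p_y,\eta_N)\le C(\log N)^2\,\bar R_N(F,Q),
$$
*where $C$ depends only on $K$. In particular, if $Q$ has margin $\tau$,*
$$
R_N(V,Q)\le C\tau^{-1}(\log N)^2\,\bar R_N(F,Q).
$$

No symmetry, stability or continuity is assumed of $F$, and $V$ does not depend on $Q$. The next theorem identifies the rate.

**Theorem 2** *Let $K\ge4$.*

*(a) For every machine $F$, calibrated or not, there is a soft VPM $V$ such that, for all $n$ and all $Q$ with margin $\tau$,*
$$
R_n(V,Q)\le\tau^{-1}\bigl(2R_n(F,Q)+Cn^{-1/(K-1)}\bigr),
$$
*where $C$ depends only on $K$.*

*(b) For every regular $Q$ there is $c>0$ such that $\bar R_N(F,Q)\ge cN^{-1/(K-1)}$ for all $N$, whenever $F$ is finitarily calibrated or is stepwise calibrated under exchangeability.*

## 4 Self-calibration beyond Venn machines

Let $K\ge4$. The *auditing machine* is built from a model: a probability measure $\hat Q$ on $\mathbf Z$ with conditional probabilities $\hat\eta$ and margin $\tau$. The model may be arbitrarily wrong. At step $n$ the machine uses a parameter $\beta=\beta_n\in(0,\tau^2/4]$.

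If $n-1<32\tau^{-3}\log(1/\beta)$, it outputs all the point masses. Otherwise put
$$
G=2\lceil4\log(1/\beta)\rceil+1,\qquad k=\lfloor(n-1)/(2G)\rfloor .
$$
Let $J$ be the largest integer with $2^{J(d+2)/2}\le k$, and let $t=2^{-J}$.

**The lists.** Consider the cells $B$ of levels $0,\dots,J$ that contain a value of $\hat\eta$. Call those of level $J$ *leaves*, and denote the cell of level $0$ by $\circ$. Put
$$
\hat m_B(y)=\hat Q(\hat\eta(x)\in B,\ \text{label}=y).
$$
For a leaf $\ell$, let $\gamma_\ell$ be $\hat m_\ell$ normalized to sum to one, or any value of $\hat\eta$ in $\ell$ if $\hat m_\ell=0$. Then $\gamma_\ell$ lies in the closure of $\ell$, and its entries are at least $\tau$. Let $\Gamma_B=\{\gamma_\ell:\ell\subseteq B\}$. The *wide list* consists of $\Gamma_\circ$ and all the point masses.

**The audit.** For a cell $B$ of level $j$, set
$$
\pi_j=\tfrac12\bigl(t2^{j/2}+2^{-5(J-j)/4}\bigr),\qquad b_j=t\,2^{j-J}2^{-jd},\qquad w_B(y)=\pi_j\hat m_B(y)+b_j .
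$$
The numbers $\pi_j$ increase with $j$ and are at most $1$. Map an example $(x,y')$ to the vector $\psi$ with coordinates
$$
\psi_{B,y}=\frac{\mathbf 1\{\hat\eta(x)\in B,\ y'=y\}-\hat m_B(y)}{\sqrt{w_B(y)}} .
$$
Form $G$ pairs of blocks of $k$ training examples, all blocks being disjoint. For each pair, compute the inner product of the two block averages of $\psi$. Let $\tilde T$ be the median of these $G$ numbers, and put $U=\tilde T_++C_0t$. The constant $C_0$ depends only on $K$ and is fixed in Appendix C.

If every label has relative frequency at least $\tau/2$ in the training set, let $\alpha=(1-8U/\tau^2)_+$. Otherwise let $\alpha=0$.

**The forecast.** With probability $1-\alpha$, output the wide list. With probability $\alpha$, draw $I\in\{-1,0,\dots,J\}$ with $\mathbb P(I\ge j)=1-\pi_j$ for $0\le j\le J$. Output the wide list if $I=-1$. If $I\ge0$, output $\Gamma_B$ for the cell $B$ of level $I$ containing $\hat\eta(x_n)$. The random numbers are fresh at each step.

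**Theorem 3** *The auditing machine is stepwise calibrated. For all $n$ and $Q$,*
$$
R_n(F,Q)\le C\Bigl(\varepsilon_n+\frac{\chi^2(Q\|\hat Q)}{\varepsilon_n}\Bigr),\qquad \varepsilon_n=\Bigl(\frac{\log(1/\beta_n)}{n}\Bigr)^{2/(K+1)},
$$
*where $C$ depends only on $K$ and $\tau$. Moreover, for every $Q$, every game martingale $M$ and every $A>0$,*
$$
\mathbb P\Bigl(\sup_n M(P_1,y_1,\dots,P_n,y_n)\ge A\Bigr)\le\frac1A+\sum_n\beta_n. \tag{3}
$$

Taking $\beta_n=\tau^2/4$ gives error $O(n^{-2/(K+1)})$ at $Q=\hat Q$. If $\hat Q$ is regular, Theorem 2(b) shows that every VPM is polynomially worse.

The model need not be given in advance. We may fit it, subject to margin $\tau$, on the first half of the training set and audit it on the second. Conditioning on the first half shows that (1) survives. The rate survives whenever $\mathbb E\chi^2(Q\|\hat Q)=O(n^{-4/(K+1)})$, which is weaker than the parametric rate $1/n$.

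The last theorem shows that the new exponent cannot be improved, and that four labels are needed for a polynomial gain.

**Theorem 4** *Let $F$ be stepwise calibrated.*

*(a) If $K\ge4$ and $Q$ is regular, then $R_n(F,Q)\ge c\,n^{-2/(K+1)}/\log n$ for all $n\ge n_0$.*

*(b) If $K\le3$, there is a soft VPM $V$ such that $R_n(V,Q)\le C(\log n)^{3/2}R_n(F,Q)$ for every $Q$ with a margin and all $n\ge n_0$.*

*The constants $c>0$, $C$ and $n_0$ depend only on $Q$.*

## 5 Discussion of the auditing machine

This section is informal, and the proofs do not use it.

Forecasts of accuracy $t$ must distinguish about $t^{-d}$ cells. A VPM reports frequencies, so it needs examples in a typical cell. This forces $nt^d\gtrsim1$.

An audit only needs pairs of examples that share a cell. Suppose the model is badly wrong on cells of total mass $\delta$. These cells supply about $n^2\delta t^d$ pairs, against noise of order $nt^{d/2}$ from all the pairs. The error can therefore hide only if $\delta\lesssim t^{-d/2}/n$.

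A hidden error of this size is repaired exactly by issuing wide lists with probability of order $\delta$. An example with a wide list can be counted towards whichever forecast is short of its label. Smaller errors are repaired nearby, by lists of intermediate width. Setting $\delta=t$ gives $t=n^{-2/(d+2)}$.

For the lower bound, we hide the error along a random set of dimension $d-1$. A list of radius $r\ge t$ reaches this set with probability of order at most $r$. Hence no mixture of radii repairs the error more cheaply.

Finitary calibration rules the method out because the audit is occasionally fooled. A martingale then wins so much that (2) fails. By (3), this is the only obstacle. With $\beta_n=\min(\tau^2/4,\ \delta/(2n^2))$, the auditing machine withstands all game martingales, order-invariant or not, at an additional significance level $\delta$ and a logarithmic cost in accuracy.

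## 6 Comparisons

Vovk and Petej [2, Theorem 2] prove, for binary labels, that an order-invariant predictor contains a VPM if one order-invariant selection rule is perfectly calibrated for all $Q$ simultaneously. Their proof uses completeness of the bag as a statistic. It does not apply when the witness of validity depends on $Q$, as the dominating martingale in [1] does. Theorem 1 treats that case, and Theorem 3 shows that the unrestricted one-step analogue is false.

For conformal prediction, universality under randomness was established in [7, 8]. Like Theorem 1, the comparison in [8] averages over the possible labels.

Lee and Barber [6] check a hypothesized regression function on repeated objects. They obtain shrinking confidence intervals when the effective support of the objects has size $o(n^2)$, and they suggest an application to binned calibration. The idea of auditing a model in this way is theirs; see also the calibration tests of [9, 10]. These works give confidence statements or approximate calibration. Our additions are the exact repair, its multiscale form, and the matching lower bound.

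Several tools are borrowed. The program in Lemma 2 is a multiclass form of the lower distance to calibration [11], analysed by dyadic chaining as in [12]. The audit uses a chi-squared statistic of the kind in [13]. Random signs are standard in testing lower bounds [14], as are random sets with small intersections [15].

Some questions remain. We do not know whether the logarithms in Theorems 1 and 4 are necessary. Theorem 1 is not claimed for taxonomies of zeros and ones. Theorem 3 uses a model of the objects as well as the labels. Our constants depend on $K$ and have not been optimized.

## Appendix A: Proof of Proposition 1

We use the time reversal familiar from [16]. Let $p_n^*$ be the entry of $P_n$ corresponding to the true label. For every bet $f$ and every nonempty group,
$$
\sum_i w_{i\gamma}f(p^\gamma,y_i)=0 .
$$
Given the bag of $z_1,\dots,z_n$, exchangeability makes $z_n$ a uniform draw from it. Hence $\mathbb E[f(p_n^*,y_n)\mid\text{bag}]=0$. This proves (1), and shows that $y_n$ has law $p_n^*$ given the bag and $p_n^*$.

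The pairs $(p_i^*,y_i)$ with $i>n$ depend only on this bag, later examples and later random numbers. They can therefore be added to the condition. It follows that $\mathbb E M(p_N^*,y_N,\dots,p_1^*,y_1)=1$ for every game martingale. Order invariance gives (2). ∎

## Appendix B: Proofs of Theorems 1 and 2

For a label $a$ and a cell $B$ of side $t$, define
$$
\xi_a(p,y)=\mathbf 1\{y=a\}-p(a),\qquad \varphi_B(p)=\bigl(1-2\operatorname{dist}_\infty(p,B)/t\bigr)_+,
$$
$$
g_{aB}=\varphi_B\,\xi_a,\qquad v_{aB}=\mathbb E\,g_{aB}(\eta(x),y)^2 .
$$
The cells of one level split by parity into at most $2^d$ classes, within each of which the sets $\{\varphi_B>0\}$ are disjoint. For cells in one class and any signs $\sigma_B$, the bet $f_\sigma=\sum_B\sigma_Bg_{aB}$ satisfies
$$
|f_\sigma|\le1,\qquad |f_\sigma(p,y)-f_\sigma(q,y)|\le3\rho(p,q)/t. \tag{4}
$$
Put
$$
S_{aj}(n)=2^{-j}\sum_{B\text{ of level }j}\min\bigl(v_{aB},\sqrt{v_{aB}/n}\bigr).
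$$
In the next two lemmas, $C$ depends only on $K$.

**Lemma 1** *Let $F$ be finitarily calibrated. For all $Q$, $N$, $a$, $j$ and $\theta\ge1/N$,*
$$
\frac{2^{-j}}{\sqrt{N\theta}}\sum_{B\text{ of level }j:\ v_{aB}\le\theta}v_{aB}\le C\bar R_N(F,Q). \tag{5}
$$
*Consequently $S_{aj}(N)\le C\log N\cdot\bar R_N(F,Q)$ for $N\ge2$.*

*Proof.* It suffices to treat the cells with $v_{aB}\le\theta$ in one parity class. Let $t=2^{-j}$ and $\lambda=\kappa/\sqrt{N\theta}$, where $\kappa\le1/2$ is a small absolute constant.

Let $Q_\sigma$ have density $1+\lambda f_\sigma(\eta(x),y)$ with respect to $Q$, and let $L_\sigma$ be its likelihood ratio for $N$ examples. The symbols $\eta$, $r_n$ and $\mathbb E$ continue to refer to $Q$.

The product $\prod_i(1+\lambda f_\sigma(p_i,y_i))$ is a calibration $N$-martingale. Since $\log(1+u)$ is $2$-Lipschitz on $[-1/2,1/2]$, (4) shows that its value on the lists is at least $L_\sigma\exp(-6\lambda t^{-1}\sum_n r_n)$. Applying (2) under $Q_\sigma$ gives
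$$
\mathbb E\Bigl[L_\sigma^2\exp\Bigl(-\frac{6\lambda}{t}\sum_{n\le N}r_n\Bigr)\Bigr]\le1 .
$$
Average over all sign vectors and apply Jensen's inequality:
$$
\mathbb E\log\operatorname{avg}_\sigma L_\sigma^2\le 6\lambda N\bar R_N/t. \tag{6}
$$

By disjointness, the average factorizes over cells. Fix $B$ and put
$$
u_i=\lambda g_{aB}(\eta_i,y_i),\qquad A=\sum_i\operatorname{artanh}u_i,\qquad s=N\lambda^2v_{aB}\le\kappa^2 .
$$
The factor belonging to $B$ is
$$
\tfrac12\prod_i(1+u_i)^2+\tfrac12\prod_i(1-u_i)^2=\cosh(2A)\prod_i(1-u_i^2).
$$
The $u_i$ are independent and centred, $|u_i|\le\kappa$, and $|\operatorname{artanh}u_i-u_i|\le|u_i|^3$. Therefore
$$
\mathbb EA^2\ge(1-\kappa^2)^2s,\qquad |\mathbb EA|\le\kappa s,\qquad \mathbb E(A-\mathbb EA)^4\le48s^2+256\kappa^2s .
$$
Use $\log\cosh(2A)\ge2A^2-\frac43A^4$ and $\log(1-u_i^2)\ge-u_i^2/(1-\kappa^2)$. The expected logarithm of the factor is then at least $(1-O(\kappa^2))s$, which is at least $s/2$ for small $\kappa$. So (6) gives $t\lambda\sum_Bv_{aB}\le12\bar R_N$, proving (5).

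Finally, add up (5) for $\theta=2^i/N$, $0\le i\le\lceil\log_2N\rceil$. A cell with $v_{aB}\le1/N$ contributes $2^{-j}v_{aB}$ at $i=0$. Any other cell contributes at least $2^{-j}\sqrt{v_{aB}/(2N)}$ at the first $\theta\ge v_{aB}$. ∎

**Lemma 2** *Let $s(z_1,\dots,z_{n-1},x)\in\mathcal P(\mathbf Y)$ be measurable and symmetric in the $z_i$. There is a soft taxonomy for step $n$ such that, for all $Q$,*
$$
\mathbb E\sum_y\eta_n(y)\rho(p_y,\eta_n)\le2\,\mathbb E\rho\bigl(s(z_1,\dots,z_{n-1},x_n),\eta_n\bigr)+\frac Cn+C\sum_a\sum_{j=0}^{\lceil\log_2n\rceil}S_{aj}(n).
$$

*Proof.* Let $s_i$ be the value of $s$ at $x_i$ given the other $n-1$ examples. Index the groups by the points $\gamma$ of a finite $1/n$-net in $(\mathcal P(\mathbf Y),\rho)$. Choose the matrix $w$ to minimize
$$
\Lambda(w)=\sum_{i,\gamma}w_{i\gamma}\rho(s_i,\gamma)+\sum_\gamma\tfrac12\Bigl\|\sum_iw_{i\gamma}(\delta_{y_i}-\gamma)\Bigr\|_1 .
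$$
Among the minimizers of this convex function take the one of least Euclidean norm. It is unique, measurable and equivariant, so it defines a soft taxonomy.

The second sum equals $\sum_{i,\gamma}w_{i\gamma}\rho(\gamma,p^\gamma)$. The triangle inequality and exchangeability give
$$
\mathbb E\rho(p_{y_n},s_n)\le\frac1n\mathbb E\min\Lambda. \tag{7}
$$

A vector $e$ with zero sum has $\frac12\|e\|_1=\max_{h\in[0,1]^K}\langle h,e\rangle$. By the minimax theorem there are $h_\gamma\in[0,1]^K$, depending on the data, such that
$$
\min\Lambda=\sum_ig(s_i,y_i),\qquad g(p,y)=\min_\gamma\bigl[\rho(p,\gamma)+\langle h_\gamma,\delta_y-\gamma\rangle\bigr].
$$
The function $g$ is $1$-Lipschitz in $p$, and $|g|\le2$. Taking $\gamma$ nearest to $p$ shows that $\sum_yp(y)g(p,y)\le2/n$. Hence
$$
\min\Lambda\le\sum_i\rho(s_i,\eta_i)+2+\sum_a\sum_ig(\eta_i,a)\,\xi_a(\eta_i,y_i). \tag{8}
$$

Choose a point of $\mathcal P(\mathbf Y)$ in every cell that meets it, and telescope the values of $g(\cdot,a)$ at these points along nested cells. This writes $g(\cdot,a)$ as $\sum_{j\le\lceil\log_2n\rceil}\sum_Bc_B\mathbf 1_B$, with $|c_B|\le2d\,2^{-j}$, plus a remainder bounded by $d/n$.

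We have $\mathbb E[|\xi_a|\mid x]=2\,\mathbb E[\xi_a^2\mid x]$ and $\mathbf 1_B\le\varphi_B$. The triangle and Cauchy–Schwarz inequalities give
$$
\mathbb E\Bigl|\sum_i\mathbf 1_B(\eta_i)\xi_a(\eta_i,y_i)\Bigr|\le\min\bigl(2nv_{aB},\sqrt{nv_{aB}}\bigr).
$$
Substitute this into (8) and then (7), and use $\rho(p_{y_n},\eta_n)\le\rho(p_{y_n},s_n)+\rho(s_n,\eta_n)$. Finally, $\mathbb E\rho(p_{y_n},\eta_n)$ is the left side of the lemma, because the list is independent of $y_n$ given $x_n$. ∎

**Proof of Theorem 1.** At step $N$, define $s$ as follows. Choose $n$ uniformly from $\{1,\dots,N\}$. Feed $F$ a uniformly random ordered selection of $n-1$ training examples, followed by $x$. Take the first entry of its list, and average over all these choices and over the random numbers of $F$.

This $s$ is symmetric, and convexity gives $\mathbb E\rho(s,\eta_N)\le\bar R_N(F,Q)$. Lemmas 1 and 2 yield the theorem with an additional term $C/N$.

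To absorb that term, apply (2) with $N=1$, the martingale $1+\xi_y$, and the distribution concentrated at $(x,y)$. It forces $\delta_y\in P_1$ almost surely, for every $x$ and $y$. Thus $R_1\ge1/2$ and $\bar R_N\ge1/(2N)$. ∎

**Proof of Theorem 2.** For (a), let $s$ be the first entry of the list of $F$ at step $n$, averaged over orderings of the training set and over the random numbers. Since $\sum_Bv_{aB}\le2^d$ at each level,
$$
S_{aj}(n)\le C2^{-j}\min\bigl(1,\,2^{jd/2}n^{-1/2}\bigr). \tag{9}
$$
For $d\ge3$ these terms sum to $O(n^{-1/d})$. Apply Lemma 2.

For (b), constants may depend on $Q$. Regularity provides a level with side $t\ge cN^{-1/d}$, and at least $cN$ cells of that level in one parity class, each satisfying
$$
Q(\varphi_B(\eta(x))>0)\le1/N,\qquad Q(\eta(x)\in B)\ge c/N .
$$
By the margin, $|\xi_1(\eta(x),y)|\ge\tau$. These cells therefore have $c\tau^2/N\le v_{1B}\le1/N$, and (5) with $\theta=1/N$ settles the finitary case.

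If $F$ is stepwise calibrated under exchangeability, apply (1) to a random ordering of the observed bag. Use the bet $f_\sigma$ on these cells, with $\sigma_B$ the sign of $\sum_ig_{1B}(\eta_i,y_i)$. By (4),
$$
\frac3tR_N\ge\frac1N\sum_B\mathbb E\Bigl|\sum_ig_{1B}(\eta_i,y_i)\Bigr|.
$$
With probability bounded below, exactly one $\eta_i$ has $\varphi_B(\eta_i)>0$ and it lies in $B$. Each expectation is therefore bounded below. So $R_N\ge c'N^{-1/d}$ for every $N$, and the same follows for $\bar R_N$. ∎

## Appendix C: Proof of Theorem 3

Every bet has $f(\delta_y,y)=0$. The steps at which only point masses are output therefore satisfy (1). At those steps $\varepsilon_n$ is bounded below, so the error bound also holds.

Fix any other step. Define $m_B(y)$ like $\hat m_B(y)$, with $Q$ in place of $\hat Q$ and the same $\hat\eta$. Put $e_B=m_B-\hat m_B$ and $\mu=\min_ym_\circ(y)$. Writing $j$ for the level of $B$, put
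$$
\Phi=\sum_{B,y}\bigl((1-\pi_j)m_B(y)-\hat m_B(y)\bigr)_++\|e_\circ\|_1,\qquad T=\sum_{B,y}\frac{e_B(y)^2}{w_B(y)} .
$$

**Lemma 3** *Suppose the forecast is made with a constant $\alpha$. Then (1) holds if $\alpha\le\tau\mu$, or if $\mu>0$ and $\alpha\le1-\Phi/(\tau\mu)$.*

*Proof.* Fix a bet $f$. Let $-h(y)$ be the minimum of $f(\cdot,y)$ over the wide list. Then $h\ge0$; put $H=\max_yh(y)$. Define
$$
H_B(y)=h(y)+\min_{\gamma\in\Gamma_B}f(\gamma,y).
$$
These functions are nonnegative and can only increase on passing from a cell to its child.

For a leaf $\ell$, the definition of a bet gives $\langle\gamma_\ell,H_\ell\rangle=\langle\gamma_\ell,h\rangle\le H$. Hence $H_B\le H/\tau$ for all $B$. Let $D_B$ be $H_B$ minus the function of its parent, with $D_\circ=H_\circ$. Then $0\le D_B\le H/\tau$, and telescoping gives
$$
\sum_B\langle\hat m_B,D_B\rangle=\sum_\ell\langle\hat m_\ell,H_\ell\rangle=\langle\hat m_\circ,h\rangle. \tag{10}
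$$

By the definition of the forecast,
$$
\mathbb E\min_{p\in P_n}f(p,y_n)=-\langle m_\circ,h\rangle+\alpha W,\qquad W=\sum_B(1-\pi_j)\langle m_B,D_B\rangle. \tag{11}
$$
Telescoping again gives $W\le H/\tau$. Comparison with (10) gives $W\le\langle m_\circ,h\rangle+H\Phi/\tau$. Since $\langle m_\circ,h\rangle\ge\mu H$, the first bound proves the lemma under the first condition, and the second under the second. ∎

**Lemma 4** *For a suitable $C_0$ depending only on $K$, we have $\mathbb P(U<\Phi)\le\beta$ and $\mathbb EU\le C(t+T)$ for every $Q$.*

*Proof.* Suppressing $B$ and $y$,
$$
\bigl((1-\pi_j)m-\hat m\bigr)_+\le(e-\pi_j\hat m)_+\le b_j+(e-w)_+\le b_j+\frac{e^2}{4w}.
$$
The terms $b_j$ sum to at most $2Kt$. At the root, $w\le2t$ and $|e|\le w+e^2/(4w)$. Therefore
$$
\Phi\le4Kt+T/2. \tag{12}
$$

Let $\Sigma$ be the covariance matrix of $\psi$ under $Q$, and put $\Xi=\|\Sigma\|_F/k$, using the Frobenius norm. Since $\|\mathbb E\psi\|^2=T$, one inner product $\hat T$ of block averages satisfies
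$$
\mathbb E\hat T=T,\qquad \operatorname{Var}\hat T=\frac2k\langle\mathbb E\psi,\Sigma\,\mathbb E\psi\rangle+\frac{\|\Sigma\|_F^2}{k^2}\le2T\Xi+\Xi^2 .
$$

Let $\Sigma_j$ be the diagonal block of $\Sigma$ belonging to level $j$. Write $\Sigma=AA^\top$, with row blocks $A_j$. Then
$$
\|\Sigma\|_F=\Bigl\|\sum_jA_j^\top A_j\Bigr\|_F\le\sum_j\|\Sigma_j\|_F .
$$
The indicators within a level are disjoint, so $0\preceq\Sigma_j\preceq\operatorname{diag}(m/w)$. Using $m=\hat m+e$,
$$
\|\Sigma_j\|_F\le\sqrt K\,2^{jd/2}/\pi_j+\sqrt{T/b_j}.
$$
With $i=J-j$ we have $2^{jd/2}/k\le t2^{-id/2}$ and $\pi_j\ge\frac12 2^{-5i/4}$. Since $d\ge3$,
$$
\Xi\le\sum_{i\ge0}\bigl(2\sqrt K\,t\,2^{-i/4}+\sqrt{tT}\,2^{-i}\bigr)\le C\bigl(t+\sqrt{tT}\bigr).
$$

By Young's inequality, the standard deviation of $\hat T$ is at most $T/4+C_1t$, with $C_1$ depending only on $K$. Chebyshev's inequality gives $\hat T\ge T/2-2C_1t$ with probability at least $3/4$. By Hoeffding's inequality, the median obeys the same bound except with probability $e^{-G/8}\le\beta$. In view of (12), take $C_0=2C_1+4K$.

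A median of nonnegative numbers is at most twice their mean. Hence $\mathbb E\tilde T_+\le2\mathbb E|\hat T|\le C(t+T)$. ∎

**Stepwise calibration.** Expression (11) is affine in $\alpha$, and the training set is independent of $z_n$. It suffices to check a condition of Lemma 3 for $\mathbb E\alpha$.

If $\mu<\tau/4$, then $\alpha>0$ requires the rarest label to have frequency at least $\tau/2$. Chebyshev's inequality gives
$$
\mathbb E\alpha\le\frac{16\mu}{(n-1)\tau^2}\le\tau\mu .
$$

If $\mu\ge\tau/4$, put $u=4\Phi/\tau^2\ge\Phi/(\tau\mu)$. Lemma 4 gives $\mathbb E\alpha\le\beta+(1-\beta)(1-2u)_+$. For $u\ge1/2$ this is $\beta\le\tau\mu$. For $u<1/2$ it is at most $1-u$. In every case Lemma 3 applies.

**The error bound.** Write $\chi^2=\chi^2(Q\|\hat Q)$, and note that $t$ and $\varepsilon_n$ agree up to constant factors. The bound is trivial if $\chi^2>\tau^2/4$, so assume the opposite. Then the variation distance between $Q$ and $\hat Q$ is at most $\frac12\sqrt{\chi^2}\le\tau/4$. Every label has $Q$-probability at least $3\tau/4$, so the frequency check fails with probability at most $C/n\le Ct$.

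Coarsening cannot increase the chi-squared divergence, so $T\le\chi^2\sum_j\pi_j^{-1}\le C\chi^2/t$. Lemma 4 now gives $\mathbb E(1-\alpha)\le C(t+\chi^2/t)$. Consequently
$$
\mathbb E\max_{p\in P_n}\rho(p,\hat\eta(x_n))\le\mathbb E(1-\alpha)+\pi_0+d\sum_{j<J}\pi_{j+1}2^{-j}+dt\le C(t+\chi^2/t).
$$
Finally, $\mathbb E\rho(\eta(x),\hat\eta(x))$ is at most twice the variation distance between $Q$ and $\hat Q$. It is thus at most $\sqrt{\chi^2}\le t+\chi^2/t$.

**Inequality (3).** Call an audited step *bad* if its realized $\alpha$ satisfies neither condition of Lemma 3. This is determined by the preceding examples. Step $n$ is bad with probability at most $\beta_n$. For $\mu\ge\tau/4$ this follows from Lemma 4. For $\mu<\tau/4$, Hoeffding's inequality gives $\mathbb P(\alpha>0)\le e^{-(n-1)\tau^2/8}\le\beta_n$.

Choose successively $p_n\in P_n$ to minimize $M(p_1,y_1,\dots,p_n,y_n)$. The increment of $M$ is a bet on the finitely many forecasts available at step $n$. By Lemma 3, this process, stopped before the first bad step, is a nonnegative supermartingale starting from $1$. If no step is bad, it dominates the value of $M$ on the lists. Ville's inequality gives (3). ∎

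## Appendix D: Proof of Theorem 4

Constants may depend on $Q$, and $n$ is large. Put $k=\lceil\log n\rceil$. As before, $\eta$, $r_n$ and expectations over data refer to $Q$.

Since $r_n\le1$, any nonnegative $W$ with $\mathbb EW^k\le A^k$ satisfies
$$
\mathbb E[r_nW]\le eA\,R_n+\frac{\mathbb EW^k}{(eA)^{k-1}}\le eA\,(R_n+1/n). \tag{13}
$$

### Part (a)

**The alternatives.** Let $D$ be the cell in the definition of regularity, and count levels from $D$. Let $t_j$ be the side of its subcubes of level $j$. Call the subcubes of level $J$ leaves, and write $t=t_J$. Each leaf contains $\eta(x)$ with probability at most $q=C_22^{-Jd}$. Take the least $J$ such that
$$
n^2q^2\,2^{J(d-2)}\le1/4. \tag{14}
$$
Then $2^{-J}$ is of order $n^{-2/(d+2)}$.

Construct a random set $S$ of leaves as follows. Retain $D$. Every retained cube of level less than $J$ tosses its own fair coin. According to the result, it retains its $2^{d-1}$ children in the lower half, or those in the upper half, along the first axis. Let $S$ be the set of retained leaves. Then $|S|=2^{J(d-1)}$, and a cube of level $j$ is retained with probability $2^{-j}$.

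Give the leaves independent fair signs $\sigma_\ell$, and let $\omega$ denote all the coins and signs. Define
$$
g_\ell(p,y)=\frac2t\operatorname{dist}_\infty(p,\mathbb R^d\setminus\ell)\,\xi_1(p,y),\qquad f_\omega=\sum_{\ell\in S}\sigma_\ell g_\ell .
$$
The bet $f_\omega$ satisfies (4). Regularity gives $\mathbb Eg_\ell(\eta(x),y)^2\ge c2^{-Jd}$.

Let $Q_\omega$ have density $1+f_\omega(\eta(x),y)/k$ with respect to $Q$. It has the same distribution of objects as $Q$. Let $L_\omega$ be its likelihood ratio for the $n-1$ training examples. For a subcube $B$ of level at most $J$, let $L^B$ be the average of $L_\omega$ over $\omega$ conditional on $B$ being retained. Put $W=\max_BL^B$.

**What calibration requires.** Under $Q_\omega$, the mean of $f_\omega(\eta_n,y_n)$ is $k^{-1}\mathbb Ef_\omega^2\ge c2^{-J}/k$. By (1), the $Q_\omega$-mean of
$$
\max_{p\in P_n}|f_\omega(p,y_n)-f_\omega(\eta_n,y_n)| \tag{15}
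$$
is at least as large.

Let $j$ be the largest index in $\{0,\dots,J\}$ with $t_j\ge r_n$, or $0$ if there is none. The sup-norm ball of radius $r_n$ about $\eta_n$ meets at most $3^d$ subcubes of level $j$. Quantity (15) vanishes unless one of them is retained. It is always at most $\min(2,3r_n/t)\le C2^jr_n$: use $r_n>t_{j+1}$ if $j<J$, and $t=2^{-J}t_0$ if $j=J$.

These bounds do not involve $y_n$. Change measure to $Q$ and average over $\omega$. The factor $2^j$ cancels the probability of retention, leaving
$$
c\,2^{-J}/k\le C\,\mathbb E[r_nW]. \tag{16}
$$

We show below that $\mathbb E(L^B)^k\le e^3$ for every $B$. There are $O(n^2)$ subcubes, so $\mathbb EW^k\le A^k$ for a constant $A$. Then (13) and (16) give $R_n\ge c'2^{-J}/k-1/n$, which proves part (a).

**Reduction to an intersection.** Let $\omega_1,\dots,\omega_k$ be independent, each conditioned to retain $B$. Denote their sets by $S_1,\dots,S_k$ and their signs by $\sigma_{i\ell}$. The functions $g_\ell(\eta(x),y)$ have mean zero, and at most one is nonzero at any example. Hence
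$$
\mathbb E(L^B)^k=\mathbb E_{\omega_1,\dots,\omega_k}\Bigl(1+\sum_\ell X_\ell\Bigr)^{n-1}\le\mathbb E_{\omega_1,\dots,\omega_k}\exp\Bigl((n-1)\sum_\ell X_\ell\Bigr),
$$
where $1+\sum_\ell X_\ell\ge0$ and
$$
X_\ell=\sum_{\substack{I\subseteq\{i:\,\ell\in S_i\}\\|I|\ge2}}k^{-|I|}\,\mathbb E\bigl[g_\ell^{|I|}\bigr]\prod_{i\in I}\sigma_{i\ell}.
$$

Suppose $k_\ell$ of the sets contain $\ell$, and put $o_\ell=k_\ell(k_\ell-1)/(k(k-1))\in[0,1]$. Given the sets, the $X_\ell$ are independent and centred, and
$$
|X_\ell|\le q\sum_{i\ge2}\binom{k_\ell}{i}k^{-i}\le q\,o_\ell\sum_{i\ge2}\frac1{i!}\le q\,o_\ell .
$$
With $a=n^2q^2$, Hoeffding's lemma bounds the expectation over signs by $\exp(a\sum_\ell o_\ell)$. The sum $\sum_\ell o_\ell$ is the average of $|S_i\cap S_{i'}|$ over pairs $i\ne i'$. Jensen's inequality therefore gives
$$
\mathbb E(L^B)^k\le\mathbb E\exp\bigl(a|S_1\cap S_2|\bigr). \tag{17}
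$$

**The intersection.** Put $m=2^{d-2}\ge2$. Consider a cube $h$ levels above the leaves that is retained in both constructions, with all its own and its descendants' coins unconditioned. Let $Z_h$ count the common leaves inside it, and let $\lambda_h=\log\mathbb Ee^{aZ_h}$.

With probability $1/2$ the two constructions share $2m$ children of this cube, and otherwise they share none. Thus $\lambda_0=a$ and
$$
\lambda_{h+1}=\log\frac{1+e^{2m\lambda_h}}2\le m\lambda_h+\tfrac12(m\lambda_h)^2 .
$$
By (14), $u_h=am^h\le1/4$ for $h\le J$. We claim that $\lambda_h\le u_h+2u_h^2$. This holds for $h=0$. If it holds for $h<J$, then $m\lambda_h\le u+u^2$ with $u=u_{h+1}$, and $\frac12(u+u^2)^2\le u^2$ completes the induction. In particular $\lambda_h\le2u_h$.

Conditioning on $B$ fixes only the coins of its strict ancestors. The common leaves then lie in $B$, or in one of fewer than $2m$ cubes branching off the path to $B$ at each level. These contributions are independent. The logarithm of the right side of (17) is therefore at most
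$$
2u_J+2m\sum_{h<J}2u_h\le10u_J<3 .
$$

### Part (b)

Let $\lambda=(nk)^{-1/2}$. Apply (1) to the bet $\xi_1$ under the measure with density $1+\lambda\xi_1(\eta(x),y)$. Write $L$ for its likelihood ratio on the training set. The margin gives $c\lambda\le\mathbb E[r_nL]$.

Since $k\lambda\le1$, we have $(1+\lambda\xi_1)^k\le1+k\lambda\xi_1+k^2\lambda^2$. So $\mathbb EL^k\le(1+k^2\lambda^2)^n\le e^k$, and (13) yields $R_n(F,Q)\ge c'(n\log n)^{-1/2}$.

Take $V$ as in the proof of Theorem 2(a). For $d\le2$, Lemma 2 and (9) give
$$
R_n(V,Q)\le\tau^{-1}\bigl(2R_n(F,Q)+Cn^{-1/2}\log n\bigr)\le C'(\log n)^{3/2}R_n(F,Q).\qquad∎
$$
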